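# A short proof of the oracle property of the adaptive bridge estimator, under sharp conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the oracle property of the adaptive bridge estimator, based on two comparisons of the objective function. The theorem of Chen, Zhu and Zhu is false as printed, so we also determine what must be added to it. One condition is necessary and sufficient for a local minimizer to have the oracle property. A second condition, which cannot be weakened, gives the property for the global minimizer.

**MSC:** 62F12; 62E20; 62J05; 62J07

**Keywords:** adaptive bridge; oracle property; variable selection; global minimizer; diverging dimension

## 1 Introduction

Consider the linear model $Y=X\beta_0+\varepsilon$, where $X=(X_1,\dots,X_p)$ is a nonrandom $n\times p$ matrix, $p<n$ may grow with $n$, and $\beta_0$ is sparse. Let $\tilde\beta$ be the least squares estimator. For $\lambda>0$ and $0<\zeta<1$, the adaptive bridge estimator minimizes

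$$Q(\beta)=\|Y-X\beta\|^2+\lambda\sum_{j=1}^p\tilde\omega_j|\beta_j|^\zeta,\qquad \tilde\omega_j=|\tilde\beta_j|^{-1}.\tag{1.1}$$

Unit weights give the bridge estimator of Frank and Friedman [1], whose limit theory for fixed $p$ is due to Knight and Fu [2]. Huang *et al.* [3] proved that, for growing $p$, it has the oracle property of Fan and Li [4]. The weights in (1.1) come from Zou [5]. Chen *et al.* [6] stated the oracle property for (1.1) as their main result, Theorem 2.2. De Gregorio and Iafrate [7] treated adaptive bridge penalties in fixed dimension, and Ghosh *et al.* [8] recently studied the global minimizer for an adaptive logarithmic penalty.

The statement in [6] cannot be proved as printed. There are models satisfying all of its hypotheses in which every local minimizer discards a relevant variable (Example 3.1). We therefore prove a corrected statement. Since [6] defines the estimator as a global minimizer but also works with local ones, we treat both readings. For local minimizers we obtain the conclusions of [6] in every model of Section 2 in which they are true. For the global minimizer we obtain them under the weakest restriction on $p,q,\lambda$ and $\beta_0$ that serves all admissible designs and error laws.

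The closest earlier proof, in [3], passes through a convergence rate for the whole vector, then sparsity, and then the stationarity equations. The argument in [6] uses Karush-Kuhn-Tucker relations. Our proof of the oracle property needs no preliminary rate, no localization and no derivative of $Q$. It rests on the inequality

$$|x|^\zeta-|y|^\zeta\le |x|^{\zeta-1}|x-y|\qquad(x\ne0,\ y\in\mathbb R),\tag{1.2}$$

which places the minimizer within $o(n^{-1/2})$ of the oracle least squares estimator. The correct signs and the normal limit both follow from this one bound.

Several ingredients are known. Kim *et al.* [9] compared the global minimizer with the oracle estimator for the SCAD penalty. Comparing a vector with the one obtained by deleting its irrelevant coordinates is standard [3, 4]. The scalar bound (5.6) is a crude form of the threshold calculations in [2] and in Zhang and Zhang [10]. The latter authors also note that the infinite slope of the bridge penalty creates local minima at zero.

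Section 2 gives the conditions and the theorems, and Section 3 the counterexamples. Section 4 concludes, and Section 5 contains the proofs.

## 2 Main results

Order the variables so that $\beta_{0j}\neq0$ for $j\in J_1=\{1,\dots,q\}$ and $\beta_{0j}=0$ for $j\in J_2=\{q+1,\dots,p\}$, where $q\ge1$. The subscripts $(1)$ and $(2)$ denote the corresponding blocks. Put

$$h_1=\min_{j\in J_1}|\beta_{0j}|,\qquad D=\frac1nX^TX,\qquad D_{11}=\frac1nX_{(1)}^TX_{(1)},$$

and let $g_i^T$ be the $i$th row of $X_{(1)}$. Let $S=\{\beta:\beta_{(2)}=0\}$. The *oracle estimator* $\beta^*$ minimizes $\|Y-X\beta\|^2$ over $S$.

We use the conventions $1/0=\infty$ and $\infty\cdot0=0$. Under (A$_3$) below, $Q$ is lower semicontinuous and coercive, so it attains its minimum on $S$ and on $\mathbb R^p$. If a minimizer is not unique, any measurable choice may be made.

The setting of [6] is $p=O(n^{c_2})$, $q=O(n^{c_1})$ and $\lambda=O(n^{-\delta})$, with $0\le c_1<c_2<1$ and $\delta>0$, together with four conditions.

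(A$_1$) The errors are i.i.d. from a fixed law with mean zero, variance $\sigma^2\in(0,\infty)$ and $E|\varepsilon_1|^{2k}<\infty$. As the variance is finite, we may take $k\ge1$.

(A$_2$) $h_1\ge Mn^\alpha$ for a constant $M>0$, where $\delta+\alpha+\zeta/2<c_2$ and
$$\max\Big\{-\frac12,\frac{c_2-1}2,\frac{-1}{2-\zeta}\Big\}<\alpha<\min\Big\{c_2-\delta,\frac{c_2-\delta-\zeta}{1+\zeta}\Big\}.$$

(A$_3$) The eigenvalues of $D$, and hence those of $D_{11}$, lie in $[\rho,1/\rho]$ for a constant $\rho\in(0,1]$.

(A$_4$) $n^{-1/2}\max_i\|g_i\|^2\to0$.

In [6] the eigenvalues of $\sigma^2D$ are called "bounded". We read this as a two-sided bound, because the proofs there use the lower bound as well. Example 3.3 shows that it cannot be omitted.

Define

$$b_n=\frac{\lambda}{\sqrt n}\Big(\sum_{j\in J_1}|\beta_{0j}|^{2\zeta-4}\Big)^{1/2},\qquad \kappa_n=\big(\lambda n^{(1-\zeta)/2}\big)^{1/(3-\zeta)}.$$

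In units of $n^{-1/2}$, these measure the bias and the selection threshold produced by the penalty. The two conditions missing from [6] are the following.

(B$_1$) $b_n\to0$.

(B$_2$) $\kappa_n\to\infty$ and $p-q=O(\kappa_n^{2k})$.

### 2.1 Consistency

**Theorem 2.1** (Consistency) *Assume* (A$_1$)–(A$_3$), *and let $\hat\beta$ minimize $Q$ over $S$. Then $\hat\beta$ is a local minimizer of $Q$ on $\mathbb R^p$ and, with probability tending to one,*

$$\sqrt n\,\|\hat\beta-\beta^*\|\le 4b_n/\rho.\tag{2.1}$$

*In particular, $\|\hat\beta-\beta_0\|=O_P\big((\sqrt q+b_n)/\sqrt n\big)$.*

**Remark 2.1** Theorem 2.1 of [6] asserts the rate $n^{(\delta+\alpha-c_2)/\zeta}$. By (A$_2$) this is $o(n^{-1/2})$, which is incompatible with the normal limit below. No local minimizer attains that rate in Example 3.1.

### 2.2 Oracle property

As in [6], an estimator $\hat\beta$ has the *oracle property* if both of the following hold.

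(1) (*Selection consistency*) $P\{\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta_0)\}\to1$.

(2) (*Asymptotic normality*) For every nonrandom sequence $u\in\mathbb R^q$ with $0<\|u\|\le1$,
$$\sqrt n\,s^{-1}u^T(\hat\beta_{(1)}-\beta_{0(1)})\xrightarrow{d}N(0,1),\qquad s^2=\sigma^2u^TD_{11}^{-1}u.$$

**Theorem 2.2** (Oracle property) *Assume* (A$_1$)–(A$_4$) *and* (B$_1$).

(a) *The local minimizer of Theorem 2.1 has the oracle property.*

(b) *If* (B$_2$) *also holds, then with probability tending to one all global minimizers of $Q$ lie in $S$, and any global minimizer has the oracle property.*

**Theorem 2.3** (Necessity) *Assume* (A$_1$)–(A$_4$).

(a) *If some local or global minimizer of $Q$ has the oracle property, then* (B$_1$) *holds.*

(b) *Suppose $q<p$ and* (B$_2$) *fails. Then, for the same $p,q,\lambda,\beta_0$ and $k$, there are a design and an error law satisfying* (A$_1$)–(A$_4$) *for which no global minimizer is selection consistent.*

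**Remark 2.2** Since $b_n\le\lambda\sqrt{q/n}\,h_1^{\zeta-2}$, condition (B$_1$) is automatic if $(2-\zeta)\alpha>(c_1-1)/2-\delta$. It is also automatic if $h_1$ is bounded away from zero. In these cases Theorem 2.2(a) adds no hypothesis to those of [6]. If $\lambda\asymp n^{-\delta}$, then (B$_2$) holds whenever $\delta+(3-\zeta)c_2/(2k)\le(1-\zeta)/2$.

**Remark 2.3** In Theorems 2.1 and 2.2, the growth rates, (A$_2$) and (A$_4$) are used only through their consequences

$$q=o(nh_1^2),\qquad \max_i\|g_i\|^2=o(n).\tag{2.2}$$

The first of these follows from $1+2\alpha>c_2>c_1$. In particular, $\lambda$ need not tend to zero.

The same proofs apply to unit weights if the exponent $2\zeta-4$ in $b_n$ is replaced by $2\zeta-2$ and we set $\kappa_n=(\lambda n^{-\zeta/2})^{1/(2-\zeta)}$. With $k=1$, this recovers Theorem 2 of [3] for designs satisfying (A$_3$).

## 3 Counterexamples

We use the following design, defined for large $n$. For $j\in J_2$, let $X_j$ be $\sqrt n$ times the $j$th unit vector. Choose $q$ disjoint subsets of $\{p+1,\dots,n\}$, each of size $m=\lfloor(n-p)/q\rfloor$, and let $X_1,\dots,X_q$ be $\sqrt{n/m}$ times their indicator vectors. Then $D=I$ and $\max_i\|g_i\|^2=n/m\sim q$. Thus (A$_3$) holds, and (A$_4$) holds if $q=o(\sqrt n)$. Moreover,

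$$Q(\beta)=\|Y-X\tilde\beta\|^2+\sum_{j=1}^p\big\{n(\beta_j-\tilde\beta_j)^2+\lambda\tilde\omega_j|\beta_j|^\zeta\big\}.\tag{3.1}$$

Comparing $\beta_j=0$ with $\beta_j=\tilde\beta_j$ shows that a global minimizer can have $\hat\beta_j=0$ only if $\sqrt n|\tilde\beta_j|\le\kappa_n$. For $j\in J_2$ we have $\sqrt n\tilde\beta_j=\varepsilon_j$. Hence every global minimizer satisfies

$$P\{\hat\beta_{(2)}=0\}\le P\{|\varepsilon_1|\le\kappa_n\}^{p-q}.\tag{3.2}$$

In the first two examples we take this design, standard normal errors, and
$$\zeta=\tfrac12,\quad q=1,\quad c_1=0,\quad p=\lceil n^{c_2}\rceil,\quad \lambda=n^{-\delta},\quad \beta_{01}=n^\alpha.$$

**Example 3.1** (All local minimizers fail) Let $c_2=\delta=1/20$ and $\alpha=-9/20$. Condition (A$_2$) holds, since $-3/20<1/20$ and $-19/40<\alpha<-1/3$. If a local minimizer has first coordinate $t\ne0$, then differentiating (3.1) gives

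$$\lambda=4n|\tilde\beta_1|\,|t|^{1/2}(\tilde\beta_1-t)\operatorname{sgn}(t).$$

So $t$ lies between $0$ and $\tilde\beta_1$, and $\lambda\le4n|\tilde\beta_1|^{5/2}$. But $\lambda=n^{-1/20}$, while $n|\tilde\beta_1|^{5/2}=O_P(n^{-1/8})$. With probability tending to one, every local minimizer therefore has first coordinate zero. Since $\sqrt n\beta_{01}\to\infty$, both (1) and (2) fail.

**Example 3.2** (The global minimizer fails for a fixed signal) Let $c_2=9/10$, $\delta=3/10$ and $\alpha=0$. Condition (A$_2$) holds, since $11/20<9/10$ and $-1/20<\alpha<1/15$. Condition (B$_1$) also holds. However, $\kappa_n=n^{-1/50}$, so (3.2) gives $P\{\hat\beta_{(2)}=0\}\to0$.

**Example 3.3** (The lower bound in (A$_3$) is needed) Keep $\zeta$, $\lambda$ and the exponents of Example 3.2. Let $p=2$, $X_1=(1,\dots,1)^T$, $X_2=(0,1,\dots,1)^T$ and $\beta_0=(1+e^{-n},0)^T$, and let the errors be uniform on $\{-1,1\}$. Then $D_{11}=1$, the eigenvalues of $D$ lie in $(0,2]$, and (A$_1$), (A$_2$), (A$_4$) and (B$_1$) hold.

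Here $\tilde\beta_1=y_1$, so $\tilde\omega_1=e^n$ with probability $1/2$. On that event a local minimizer $(t,0)^T$ with $t>0$ would satisfy $\lambda e^n=4n\sqrt t(\bar y-t)$, where the mean response $\bar y$ is at most $3$. This is impossible for large $n$, so (1) fails.

The first two examples locate gaps in the argument of [6]. That argument uses $\frac12c_1(\zeta-1)+\alpha(\zeta-2)-\frac12<0$, whereas the left side equals $7/40$ in Example 3.1. It also treats first-order conditions as sufficient for minimizing the nonconvex function $Q$.

## 4 Conclusion

Two comparisons of $Q$, one with the oracle estimator and one with the vector whose irrelevant coordinates are deleted, reduce the oracle property to the central limit theorem for least squares. The hypotheses of [6] alone do not suffice. Under those hypotheses, a local minimizer with the oracle property exists if and only if (B$_1$) holds. When $q<p$, the global minimizer has the property for all admissible designs and error laws if and only if both (B$_1$) and (B$_2$) hold.

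## 5 Proofs

*Proof of Theorem 2.1* The estimators $\tilde\beta_j$ and $\beta_j^*$ are unbiased and have variance at most $\sigma^2/(n\rho)$. By Chebyshev's inequality and (2.2), the event

$$\Omega_1=\big\{|\tilde\beta_j-\beta_{0j}|\le h_1/2\ \text{ and }\ |\beta^*_j-\beta_{0j}|\le h_1/2\ \text{ for all }j\in J_1\big\}$$

has probability at least $1-8\sigma^2q/(\rho nh_1^2)\to1$.

Dividing (1.2) by $|x|^\zeta$ reduces it to $1-|z|^\zeta\le|1-z|$, which holds because $|z|^\zeta\ge\min(|z|,1)$. Let $\Pi\beta\in S$ be $\beta$ with its $J_2$ coordinates set to zero. On $\Omega_1$ we have $\tilde\omega_j|\beta_j^*|^{\zeta-1}\le4|\beta_{0j}|^{\zeta-2}$ for $j\in J_1$. So (1.2) and the Cauchy-Schwarz inequality give, for all $\beta$,

$$\lambda\sum_{j\in J_1}\tilde\omega_j\big(|\beta_j^*|^\zeta-|\beta_j|^\zeta\big)\le4\sqrt n\,b_n\|\Pi\beta-\beta^*\|.\tag{5.1}$$

For $\gamma\in S$, put
$$R(\gamma,\beta)=\sum_{j\in J_2}\Big\{n\rho\beta_j^2+\lambda\tilde\omega_j|\beta_j|^\zeta-2|X_j^T(Y-X\gamma)|\,|\beta_j|\Big\}.$$
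Expanding the square and using (A$_3$), we get
$$\|Y-X\beta\|^2\ge\|Y-X\gamma\|^2-2(Y-X\gamma)^TX(\beta-\gamma)+n\rho\|\beta-\gamma\|^2.$$
The $J_1$ coordinates contribute nothing to the cross term if $\gamma=\Pi\beta$. By the normal equations, the same is true if $\gamma=\beta^*$. Together with (5.1), this gives our two comparisons:

$$Q(\beta)\ge Q(\Pi\beta)+R(\Pi\beta,\beta),\tag{5.2}$$

$$Q(\beta)\ge Q(\beta^*)+n\rho\|\Pi\beta-\beta^*\|^2-4\sqrt n\,b_n\|\Pi\beta-\beta^*\|+R(\beta^*,\beta)\quad\text{on }\Omega_1.\tag{5.3}$$

Now let $\hat\beta$ minimize $Q$ over $S$. Then $Q(\hat\beta)\le Q(\beta^*)$ and $R(\beta^*,\hat\beta)=0$, so (5.3) gives (2.1) on $\Omega_1$. The rate follows from $E\|\beta^*-\beta_0\|^2\le\sigma^2q/(n\rho)$.

Finally, fix the data and let $\beta\to\hat\beta$. For $j\in J_2$, the coordinate $\beta_j$ tends to zero while $X_j^T(Y-X\Pi\beta)$ stays bounded. Since $\zeta<1$ and $\lambda\tilde\omega_j>0$, we have $R(\Pi\beta,\beta)\ge0$ in a neighborhood of $\hat\beta$. There (5.2) gives $Q(\beta)\ge Q(\Pi\beta)\ge Q(\hat\beta)$. □

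*Proof of Theorem 2.2* (a) We have $\hat\beta_{(2)}=0$. On $\Omega_1$, (2.1) gives, for $j\in J_1$ and large $n$,
$$|\hat\beta_j-\beta_{0j}|\le\frac{h_1}2+\frac{4b_n}{\rho\sqrt n}<h_1,$$
because $\sqrt nh_1\to\infty$. This proves (1).

For (2), let $F_i=n^{-1/2}s^{-1}u^TD_{11}^{-1}g_i$. Then $\sigma^2\sum_iF_i^2=1$, and the Cauchy-Schwarz inequality gives $\max_iF_i^2\le\max_i\|g_i\|^2/(n\rho\sigma^2)\to0$. For each $\eta>0$, the Lindeberg sum of the variables $F_i\varepsilon_i$ is at most $\sigma^{-2}E[\varepsilon_1^2\mathbf 1\{|\varepsilon_1|\max_i|F_i|>\eta\}]$, which tends to zero. Hence

$$\sqrt n\,s^{-1}u^T(\beta^*_{(1)}-\beta_{0(1)})=\sum_{i=1}^nF_i\varepsilon_i\xrightarrow{d}N(0,1).\tag{5.4}$$

Since $s\ge\sigma\sqrt\rho\,\|u\|$, replacing $\beta^*$ by $\hat\beta$ changes the left side by at most $4b_n/(\sigma\rho^{3/2})\to0$ on $\Omega_1$. This proves (2).

(b) We need the standard tail estimate

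$$\sup_{\|a\|\le1}P\{|a^T\varepsilon|>t\}=o(t^{-2k})\qquad(t\to\infty).\tag{5.5}$$

To verify it, recall that the Marcinkiewicz-Zygmund inequality [11], followed by Minkowski's inequality, gives
$$E|a^T\xi|^r\le C_rE\Big(\sum_ia_i^2\xi_i^2\Big)^{r/2}\le C_r\|a\|^rE|\xi_1|^r$$
for centered i.i.d. $\xi_i$ and $r\ge2$. Let $\xi_i$ be $\varepsilon_i\mathbf 1\{|\varepsilon_i|\le T\}$ minus its mean. Markov's inequality, applied to $a^T\xi$ and $a^T(\varepsilon-\xi)$, gives for $\|a\|\le1$
$$t^{2k}P\{|a^T\varepsilon|>2t\}\le C_{2k+1}(2T)^{2k+1}/t+C_{2k}E|\varepsilon_1-\xi_1|^{2k}.$$
Letting $t\to\infty$ and then $T\to\infty$ proves (5.5).

Put $\theta=\kappa_n/\sqrt n$, so that $\lambda=n\theta^{3-\zeta}$. The residual $Y-X\beta^*$ is an orthogonal projection of $\varepsilon$. Thus, for $j\in J_2$, both $\sqrt n\tilde\beta_j$ and $n^{-1/2}X_j^T(Y-X\beta^*)$ have the form $a^T\varepsilon$ with $a$ nonrandom and $\|a\|^2\le1/\rho$. By (5.5) and (B$_2$), the event

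$$\Omega_2=\big\{|\tilde\beta_j|\le\theta\ \text{ and }\ |X_j^T(Y-X\beta^*)|\le n\rho\theta/4\ \text{ for all }j\in J_2\big\}$$

has probability at least $1-(p-q)\,o(\kappa_n^{-2k})\to1$.

Work on $\Omega_1\cap\Omega_2$. For $j\in J_2$ we have $\lambda\tilde\omega_j\ge n\theta^{2-\zeta}$, and so

$$n\rho t^2+\lambda\tilde\omega_jt^\zeta\ge n\rho\theta t\qquad(t\ge0).\tag{5.6}$$

Indeed, the first term suffices when $t\ge\theta$ and the second when $t\le\theta$. By (A$_3$) we also have $|X_j^T(Y-X\gamma)|\le n\rho\theta/4+n\|\gamma-\beta^*\|/\rho$. Therefore

$$R(\gamma,\beta)\ge n\Big(\frac{\rho\theta}2-\frac2\rho\|\gamma-\beta^*\|\Big)\sum_{j\in J_2}|\beta_j|.\tag{5.7}$$

Let $\hat\beta$ be any global minimizer. By (5.7), $R(\beta^*,\hat\beta)\ge0$, so (5.3) gives $\|\Pi\hat\beta-\beta^*\|\le4b_n/(\rho\sqrt n)=o(\theta)$. For large $n$, (5.2) and (5.7) then give
$$0\ge Q(\hat\beta)-Q(\Pi\hat\beta)\ge\frac{n\rho\theta}4\sum_{j\in J_2}|\hat\beta_j|.$$
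So on $\Omega_1\cap\Omega_2$ the vector $\hat\beta$ lies in $S$ and minimizes $Q$ there. Part (a) now applies. □

*Proof of Theorem 2.3* (a) Let $\hat\beta$ be a local minimizer with the oracle property. Define $v\in\mathbb R^q$ by $v_j=|\beta_{0j}|^{\zeta-2}\operatorname{sgn}(\beta_{0j})$, so that $b_n=\lambda\|v\|/\sqrt n$. Let
$$K=\{j\in J_1:|\hat\beta_j|>2|\beta_{0j}|\}.$$
Apply (2) to the coordinate vector whose index maximizes $P\{j\in K\}$. Since $s\le\sigma/\sqrt\rho$ and $\sqrt nh_1\to\infty$, we obtain $\max_jP\{j\in K\}\to0$. By Markov's inequality, $\sum_{j\in K}v_j^2\le\|v\|^2/2$ with probability tending to one. Intersect this event with $\Omega_1$ and with the event in (1).

On this intersection $\hat\beta_{(2)}=0$, and $Q$ is differentiable at $\hat\beta$ in the $J_1$ coordinates. Hence
$$2nD_{11}(\beta^*_{(1)}-\hat\beta_{(1)})=\lambda\zeta W,\qquad W_j=\tilde\omega_j|\hat\beta_j|^{\zeta-1}\operatorname{sgn}(\beta_{0j}).$$
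Every product $v_jW_j$ is nonnegative, and $v_jW_j\ge v_j^2/4$ for $j\notin K$. Thus $v^TW\ge\|v\|^2/8$. The nonrandom vector $u=\rho D_{11}v/\|v\|$ satisfies $0<\|u\|\le1$, and
$$\sqrt n\,s^{-1}u^T(\beta^*_{(1)}-\hat\beta_{(1)})=\frac{\rho\lambda\zeta\,v^TW}{2s\sqrt n\,\|v\|}\ge cb_n,\qquad c=\frac{\rho^{3/2}\zeta}{16\sigma}.$$

The left side is $T^*-\hat T$, where $T^*$ and $\hat T$ are the statistics in (5.4) and (2). Both converge in law to $N(0,1)$; the proof of (5.4) did not use (B$_1$). If $b_n\ge\eta>0$ along a subsequence, then along it $P\{T^*\le0\}\le P\{\hat T\le-c\eta\}+o(1)$. The left side tends to $1/2$ and the right side to a smaller number, a contradiction. Hence $b_n\to0$.

(b) By (A$_3$) and (A$_4$), $\rho q\le\operatorname{tr}D_{11}\le\max_i\|g_i\|^2=o(\sqrt n)$. So the design of Section 3 is admissible, and (3.2) holds for it. If $\kappa_n$ is bounded along a subsequence, take normal errors. The right side of (3.2) then stays away from one along that subsequence.

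Otherwise $\kappa_n\to\infty$ and $d_n/\kappa_n^{2k}$ is unbounded, where $d_n=p-q$. Choose an infinite set $N$ of sample sizes such that $\kappa_n\ge1$ on $N$ and $\sum_{n\in N}\kappa_n^{2k}/d_n\le1$. For each $n\in N$, place mass $1/(2d_n)$ at each of the points $\pm2\kappa_n$, and put the remaining mass at zero. This law is symmetric and nondegenerate, and $E|\varepsilon_1|^{2k}\le4^k$, so (A$_1$) holds. For $n\in N$, (3.2) gives
$$P\{\hat\beta_{(2)}=0\}\le(1-1/d_n)^{d_n}\le e^{-1}.$$
In both cases (1) fails. □

## References

1. Frank, IE, Friedman, JH: A statistical view of some chemometrics regression tools. Technometrics **35**, 109-148 (1993)
2. Knight, K, Fu, WJ: Asymptotics for lasso-type estimators. Ann. Stat. **28**, 1356-1378 (2000)
3. Huang, J, Horowitz, JL, Ma, S: Asymptotic properties of bridge estimators in sparse high-dimensional regression models. Ann. Stat. **36**, 587-613 (2008)
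4. Fan, J, Li, R: Variable selection via nonconcave penalized likelihood and its oracle properties. J. Am. Stat. Assoc. **96**, 1348-1360 (2001)
5. Zou, H: The adaptive lasso and its oracle properties. J. Am. Stat. Assoc. **101**, 1418-1429 (2006)
6. Chen, Z, Zhu, Y, Zhu, C: Adaptive bridge estimation for high-dimensional regression models. J. Inequal. Appl. **2016**, 258 (2016)
7. De Gregorio, A, Iafrate, F: Regularized bridge-type estimation with multiple penalties. arXiv:2010.08384 (2020)
8. Ghosh, S, Gupta, S, Ghosh, S: L-PASSO: adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. arXiv:2610.38092 (2026)
9. Kim, Y, Choi, H, Oh, HS: Smoothly clipped absolute deviation on high dimensions. J. Am. Stat. Assoc. **103**, 1665-1673 (2008)
10. Zhang, CH, Zhang, T: A general theory of concave regularization for high-dimensional sparse estimation problems. Stat. Sci. **27**, 576-593 (2012)
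11. Chow, YS, Teicher, H: Probability Theory: Independence, Interchangeability, Martingales, 3rd edn. Springer, New York (1997)
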